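\documentclass[a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Sc}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\mb}{\bar m}
\newcommand{\wu}{\widetilde u}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Uniform recovery from a sublinear number of snapshots]{Uniform recovery of parametric PDE solutions from a sublinear number of snapshots}
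\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider an affine parametric operator equation whose terms are $\ell^p$-summable, $0<p<1$. Weighted block compressed sensing reaches the uniform error $s^{1-1/p}+\sqrt s\,\eps$ from about $s$ random snapshots of accuracy $\eps$, up to logarithmic factors. We prove that $O(s^{(2-2p)/(2-p)})$ snapshots suffice. In terms of the number $m$ of snapshots, the uniform rate improves from $m^{1-1/p}$ to $m^{1/2-1/p}$, with no logarithmic loss.

The sampling points are drawn before any equation is solved, in small groups along random Lissajous curves. The approximation is a Petrov--Galerkin projection onto the span of the snapshots. Both the rate and the dependence on the noise are optimal for approximations from this span. The new rate cannot be reached by a decoder that ignores the operator, nor from the span of independent Chebyshev snapshots.
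\end{abstract}

\maketitle

\section{Introduction}

We want to approximate a map $u$ from the cube $\Uc=[-1,1]^{\mathbb N}$ into a Hilbert space $\Xc$, uniformly in the parameter, from few snapshots $u(y^{(i)})$. The main example is the solution of
\[
A(y)u(y)=f,\qquad A(y)=A_0+\sum_{j\ge1}y_jA_j,
\]
where the norms $\|A_0^{-1}A_j\|$ are $\ell^p$-summable for some $p\in(0,1)$. Each snapshot costs one solution of a partial differential equation. We ask that all sampling points be fixed in advance, so that these solutions can be computed in parallel.

Building on \cite{RW,RS}, Bouchot \cite[Theorem 5.1]{Bou} treats this problem by weighted block $\ell^1$ minimization over $N$ Chebyshev polynomials; see also \cite{DTW}. Under a weighted summability assumption, $m\gtrsim s\log^3(s)\log(N)$ independent Chebyshev snapshots of accuracy $\eps$ give, with high probability,
\begin{equation}\label{eq:old}
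\|u-\wu\|_{L^\infty}\lesssim s^{1-1/p}+\sqrt s\,\eps,\qquad
\|u-\wu\|_{L^2}\lesssim s^{1/2-1/p}+\eps .
\end{equation}
These rates were later obtained for general holomorphic maps of unknown anisotropy \cite{ABDM,ADM3}. In $L^2$ and for known anisotropy, the oversampling was reduced to one logarithm in \cite{ADM2} and removed by subsampling in \cite{BD}. For decoders that see only the samples of a holomorphic map, the $L^2$ exponent is optimal \cite{ADM1}, and so is the $L^\infty$ exponent when the samples are independent \cite{ADM3}.

To our knowledge, the uniform rates proved under $\ell^p$-summability for methods that do use the operator also stop at $m^{1-1/p}$. This is the rate of sparse Taylor expansions \cite{CDS11}. It is also the bound on the Kolmogorov widths in \cite{CD}, which greedy reduced bases inherit \cite{BCDDPW}. Li and Zhang \cite{LZ} recently showed that holomorphic maps preserve width exponents up to an arbitrarily small loss. The set of operators $A(y)$, however, has in general only the exponent $1/p-1$. Random points enter the reduced basis method of \cite{CDDN}, but as training sets for a sequential greedy search.

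Our aim is to gain half an order in the uniform norm without giving up non-adaptive sampling. To see why this is possible, consider a block of $2^k$ Taylor terms of size $2^{-k/p}$. Its uniform norm may be as large as $2^{k(1-1/p)}$. Yet the span of $n$ random values of this block captures it up to $2^{k(1-1/p)}/\sqrt n$, even when $n$ is much smaller than $2^k$. With independent samples of $u$ this gain is partly lost, because larger blocks mask the smaller ones. We therefore correlate the points, so that short linear combinations of snapshots separate the blocks. The main work is to do this with groups of bounded average size and without further amplification of the noise.

Several ingredients come from earlier work. The factor $n^{-1/2}$ is classical for nuclear operators into Hilbert space \cite{Pie}, and appears in the analysis of the randomized range finder \cite{HMT}. Our sampling inequality combines Mendelson's small-ball method \cite{Men15} with his complexity estimate for ellipsoids \cite{Men02}. Lissajous curves are known sampling sets for polynomials \cite{BDV}, and sorting frequencies into residue classes is a device of sparse Fourier algorithms \cite{Iwe}. The coefficient estimates adapt \cite{CDS11}, and the localization follows \cite{CD}.

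Section~\ref{sec:model} introduces the signal model, and Section~\ref{sec:recovery} gives a condition for recovery. Section~\ref{sec:points} constructs points that fulfil it. Section~\ref{sec:pde} treats operator equations and proves lower bounds. The main result is Theorem~\ref{thm:main}, which in short reads as follows.

\begin{theorem}
Suppose that $(\|A_0^{-1}A_j\|)_j$ lies in $\ell^p$, $0<p<1$, and has sum less than one. For every $s\ge1$ there is a non-adaptive random choice of
\[
m\le Cs^{\frac{2-2p}{2-p}}
\]
points in $\Uc$ such that, with high probability, a Petrov--Galerkin projection $\wu$ onto the span of $\eps$-accurate snapshots satisfies
\[
\|u(y)-\wu(y)\|\le C\bigl(s^{1-1/p}\|u(0)\|+\sqrt s\,\eps\bigr)\qquad\text{for all }y\in\Uc .
\]
\end{theorem}

The uniform bound in \eqref{eq:old} thus needs only $O(s^{2/3})$ snapshots when $p=1/2$, and $O(s^{2/11})$ when $p=9/10$. Two things change with respect to \cite{Bou}. The points are correlated, in a way that depends on bounds for the norms $\|A_0^{-1}A_j\|$, and the decoder uses the operator. Theorem~\ref{thm:lower} shows that the points and the decoder of \cite{Bou} both have to be replaced, and that no space of dimension $m$ gives a better rate.

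\section{Structured expansions and levels}\label{sec:model}

\subsection{Signal model}
Let $\Xc$ be a real separable Hilbert space, and let $\Fc$ be the set of finitely supported multi-indices. We write $|\nu|=\sum_j\nu_j$ and $\nu!=\prod_j\nu_j!$. Fix $p\in(0,1)$ and $K>0$, and put
\[
r=\frac1p-1,\qquad \alpha=\frac1p-\frac12,\qquad \vartheta=\frac r\alpha=\frac{2-2p}{2-p}.
\]
Until Section~\ref{sec:pde}, the constants $C,c>0$ depend only on $p$ and $K$.

\begin{definition}
Let $\beta$ be a positive sequence with $\|\beta\|_p\le K$, and let $M>0$. A map $u:\Uc\to\Xc$ belongs to $\Sc(\beta,M)$ if for each $y\in\Uc$ there are $t_\nu(y)\in\Xc$ with
\[
\|t_\nu(y)\|\le M\frac{|\nu|!}{\nu!}\beta^\nu
\]
such that $u(y+z)=\sum_{\nu\in\Fc}t_\nu(y)z^\nu$ whenever $y+z\in\Uc$ and $\sum_j\beta_j|z_j|<1$.
\end{definition}

No affine structure is required here, and $\beta$ need not be small.

\subsection{Degrees and levels}
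The following parameters depend only on $p$:
\[
\gamma=\frac{\vartheta}{18\alpha+2},\qquad R=\Bigl\lceil\frac\alpha\gamma\Bigr\rceil,\qquad
\tau=\frac\gamma{4R+16},\qquad \delta=2^{-\alpha/\tau},\qquad \delta'=\frac{\delta}{1+2^{1/p}} .
\]
Since $\alpha>1/(2p)>1/2$ and $\tau<1/20$, we have $\gamma<\vartheta/11$ and $\delta\le2^{-10/p}$.

We speak of the \emph{local case} when $u\in\Sc(\beta,1)$ and $\|\beta\|_1\le\delta'$. The general case will be reduced to it. In the local case, writing $t_\nu=t_\nu(0)$, the multinomial theorem gives
\begin{equation}\label{eq:degree}
u(y)=\sum_\nu t_\nu y^\nu\quad\text{on }\Uc,\qquad \sum_{|\nu|=d}\|t_\nu\|\le\delta^d .
\end{equation}
For each degree $d\ge1$ define integer weights
\[
\lambda^d_j=\max\Bigl\{1,\Bigl\lfloor p\log_2\frac{\delta'}{d\beta_j}\Bigr\rfloor\Bigr\},
\]
and call $\lambda^d\cdot\nu=\sum_j\lambda_j^d\nu_j$ the \emph{level} of $\nu$. The indices of a given degree and level form the blocks mentioned in the introduction.

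\begin{lemma}\label{lem:levels}
There is $C_1=C_1(p,K)\ge1$ such that, in the local case, for all $d\ge1$, $k\in\mathbb R$ and $x\ge1$,
\begin{align}
\|t_\nu\|&\le\delta^{|\nu|}2^{-\lambda^d\cdot\nu/p}\qquad\text{if }|\nu|\le d,\label{eq:size}\\
\#\{\nu\in\Fc:\lambda^d\cdot\nu\le k\}&\le C_116^d2^k,\label{eq:count}\\
\sum_{\nu\in\Fc:\ \lambda^d\cdot\nu\ge k}2^{-x\lambda^d\cdot\nu}&\le C_116^d2^{-(x-1)k}.\label{eq:tail}
\end{align}
\end{lemma}

The proof is given in Appendix~\ref{app}. We will use \eqref{eq:tail} with $x=1$, with $x=1/p=r+1$ and with $x=2/p=2\alpha+1$.

\section{Recovery guarantees}\label{sec:recovery}

For a subspace $V\subset\Xc$ write $\dist(u,V)=\sup_{y\in\Uc}\dist(u(y),V)$. The following condition plays the role that the robust null space property has in compressed sensing.

\begin{definition}
Points $y^{(1)},\dots,y^{(m)}\in\Uc$ are \emph{$(E_1,E_2)$-norming} for $u$ if, for all $w\in\Xc$,
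\[
\sup_{y\in\Uc}|\langle u(y),w\rangle|\le E_1\|w\|+E_2\Bigl(\frac1m\sum_{i=1}^m\langle u(y^{(i)}),w\rangle^2\Bigr)^{1/2}.
\]
\end{definition}

\begin{proposition}\label{prop:span}
Let the points be $(E_1,E_2)$-norming for $u$, and let $u^1,\dots,u^m\in\Xc$ satisfy
\begin{equation}\label{eq:noise}
\frac1m\sum_{i=1}^m\|u^i-u(y^{(i)})\|^2\le\eps^2 .
\end{equation}
Then $V=\operatorname{span}\{u^1,\dots,u^m\}$ satisfies $\dist(u,V)\le E_1+E_2\eps$.
\end{proposition}

\begin{proof}
The distance from $u(y)$ to $V$ is the supremum of $\langle u(y),w\rangle$ over $w\perp V$ with $\|w\|\le1$. For such $w$ we have $|\langle u(y^{(i)}),w\rangle|\le\|u(y^{(i)})-u^i\|$.
\end{proof}

We will verify the norming property by a one-sided isometry estimate. From now on, a \emph{phase} is a sequence $\theta$ of independent uniform variables on $\mathbb R/2\pi\mathbb Z$. A \emph{cosine series of degree at most $d$} is an absolutely convergent sum $\sum_\mu v_\mu\cos(\mu\cdot\theta)$ over integer sequences $\mu$ with $\sum_j|\mu_j|\le d$.

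Weissler \cite{Wei} proved that the Fourier multiplier $3^{-|k|/2}$ is a contraction from $L^2$ to $L^4$ on the circle. This tensorizes by Minkowski's inequality. Hence every real cosine series $h$ of degree at most $d$ satisfies
\begin{equation}\label{eq:hyper}
\E h^4\le9^d(\E h^2)^2 .
\end{equation}

\begin{proposition}\label{prop:sketch}
Let $v$ be an $\Xc$-valued cosine series of degree at most $d$, and put $h_w=\langle v,w\rangle$. Assume that $\E\dist(v(\theta),\Xc_0)^2\le E^2$ for some $E>0$ and some subspace $\Xc_0$ of dimension $q\ge0$. Let $\theta^1,\dots,\theta^n$ be independent phases, where $n\ge2^{10}9^dq$. Then, with probability at least $1-\exp(-n/(8\cdot81^d))$,
\begin{equation}\label{eq:sketch}
\E h_w^2\le\frac4n\sum_{i=1}^nh_w(\theta^i)^2+\frac{2^{10}9^dE^2}{n}\qquad\text{for all }\|w\|\le1 .
\end{equation}
\end{proposition}

\begin{proof}
Put $\rho^2=2^{10}9^dE^2/n$ and $W=\{w:\|w\|\le1,\ \E h_w^2=\rho^2\}$. If $\E h_w^2\le\rho^2$, there is nothing to prove. Any other $w$ in the unit ball has a multiple in $W$. So we may assume that $W$ is nonempty, and it suffices to show $\frac1n\sum_ih_w(\theta^i)^2\ge\rho^2/4$ on $W$.

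The function $\varphi(x)=\min\{x^2,9^d\rho^2\}$ has Lipschitz constant $2\cdot3^d\rho$ and satisfies $x^2-\varphi(x)\le x^4/(4\cdot9^d\rho^2)$. By \eqref{eq:hyper}, $\E\varphi(h_w)\ge3\rho^2/4$ on $W$. Let
\[
Z=\sup_{w\in W}\Bigl(\E\varphi(h_w)-\frac1n\sum_i\varphi(h_w(\theta^i))\Bigr),\qquad G=\frac1n\sum_i\epsilon_iv(\theta^i),
\]
where the $\epsilon_i$ are independent random signs. Symmetrization and the contraction principle \cite[Chapter 11]{BLM} give
\[
\E Z\le4\cdot3^d\rho\;\E\sup_{w\in W}\langle G,w\rangle .
\]

Let $\xi_1\ge\xi_2\ge\cdots$ be the eigenvalues of $\Sigma=\E\,v\otimes v$, and put $T=\Sigma+\rho^2I$. The assumption on $\Xc_0$ implies $\sum_{j>q}\xi_j\le E^2$. Therefore
\[
\E\|T^{-1/2}G\|^2=\frac{\tr(T^{-1}\Sigma)}n=\frac1n\sum_j\frac{\xi_j}{\xi_j+\rho^2}\le\frac1n\Bigl(q+\frac{E^2}{\rho^2}\Bigr)\le2^{-9}9^{-d}.
\]
On $W$ we have $\|T^{1/2}w\|^2\le2\rho^2$. It follows that $\E\sup_W\langle G,w\rangle\le2^{-4}3^{-d}\rho$, and so $\E Z\le\rho^2/4$.

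Changing one phase changes $Z$ by at most $9^d\rho^2/n$. By the bounded differences inequality \cite[Chapter 6]{BLM}, $Z\le\rho^2/2$ with the stated probability. On this event, $\frac1n\sum_ih_w(\theta^i)^2\ge3\rho^2/4-Z\ge\rho^2/4$ for all $w\in W$.
\end{proof}

\section{Sampling along random Lissajous curves}\label{sec:points}

In Sections~\ref{sec:design}--\ref{sec:high} we work in the local case, and assume that $s$ exceeds a sufficiently large constant $s_0(p,K)$.

\subsection{Construction of the points}\label{sec:design}
Set
\[
\mb=s^\vartheta,\qquad\eps_0=s^{-\alpha},\qquad D=\lfloor\tau\log_2s\rfloor .
\]
These are the sample budget, the tolerated noise and the largest degree that matters. They satisfy
\begin{equation}\label{eq:relations}
\mb^{-\alpha}=\sqrt s\,\eps_0=\eps_0^{\vartheta}=s^{-r},\qquad 2^{(4R+16)D}\le s^\gamma,\qquad\delta^{D+1}\le\eps_0 .
\end{equation}
Write $\Gamma_L=\{2\pi l/L:0\le l<L\}$. The points come in groups of two types, and each group has its own independent phase $\theta$.

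\smallskip
\emph{Type I.} For $1\le d\le D$ and $0\le\ell\le\lceil\log_2s\rceil$, take
\[
n_{d,\ell}=\lceil\mb\,2^{-d}(\ell+1)^{-3}\rceil
\]
groups. With $\sigma_d=\eps_0^{1/(Rd)}$, each of them consists of the points
\[
y_j=\sigma\cos(\theta_j+\psi+\lambda_j^d\phi),\qquad
\sigma\in\Bigl\{\frac{l\sigma_d}{Rd}:0\le l\le Rd\Bigr\},\quad\psi\in\Gamma_{2d+1},\quad\phi\in\Gamma_{2\ell+1}.
\]

\emph{Type II.} Let $k^*=\lceil(\alpha+1)r^{-1}\log_2s\rceil$ and $L=2k^*+1$. Take $n_*=\lceil\mb/L\rceil$ groups, each consisting of the points
\[
y_j=\cos(\theta_j+\lambda_j^D\phi),\qquad\phi\in\Gamma_L .
\]

We list all these points, with repetitions, as $y^{(1)},\dots,y^{(m)}$. They lie in $\Uc$, and
\begin{equation}\label{eq:budget}
m=n_*L+\sum_{d,\ell}(Rd+1)(2d+1)(2\ell+1)n_{d,\ell}\le C\mb+C\log^5s\le C\mb .
\end{equation}

For $w\in\Xc$ write $g(y)=\langle u(y),w\rangle$ and $g_\nu=\langle t_\nu,w\rangle$. Call $w$ \emph{admissible} if
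\begin{equation}\label{eq:admissible}
\|w\|\le1\qquad\text{and}\qquad\sum_{i=1}^mg(y^{(i)})^2\le\mb\,\eps_0^2 .
\end{equation}
We will show that $\sum_\nu|g_\nu|\le Cs^{-r}$ for all admissible $w$. The sum is split according to the downward closed set
\[
\Lambda_0=\{\nu\in\Fc:\lambda^D\cdot\nu<k_*\},\qquad k_*=(1-9\gamma)\log_2s .
\]
By \eqref{eq:count} and \eqref{eq:relations},
\begin{equation}\label{eq:low}
\#\Lambda_0\le Cs^{1-8\gamma}.
\end{equation}
On $\Lambda_0$ we can afford to amplify the noise by a small power of $s$, but not to waste samples. Outside $\Lambda_0$ the opposite holds. This is the reason for the two types of groups.

\subsection{Low levels}
We need an elementary bound, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:lagrange}
Let $F$ be a polynomial of degree at most $Q$, where $Q\ge1$, and let $\sigma_*>0$. The coefficient of $\sigma^d$ in $F(\sigma)$ has modulus at most $16^Q\sigma_*^{-d}\max_{0\le l\le Q}|F(l\sigma_*/Q)|$.
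\end{lemma}

\begin{proposition}\label{prop:low}
With probability at least $1-\exp(-s^{2\vartheta/3})$, every admissible $w$ satisfies $\sum_{\nu\in\Lambda_0}|g_\nu|\le Cs^{-r}$.
\end{proposition}

\begin{proof}
For $1\le d\le D$ let $k_d=\lfloor\log_2(\mb/C_1)\rfloor-9d-13$. This is nonnegative for $s\ge s_0$, since $2^{9D}\le s^\gamma$. Fix a pair $(d,\ell)$, write $\lambda=\lambda^d$ and $k=k_d+\ell$, and define
\[
\mathcal I=\{\nu:|\nu|=d,\ \lambda\cdot\nu\equiv k\bmod(2\ell+1)\},\qquad
v(\theta)=\sum_{\nu\in\mathcal I}t_\nu\cos(\nu\cdot\theta).
\]
Then $h_w=\langle v,w\rangle$ satisfies $\E h_w^2=\frac12\sum_{\nu\in\mathcal I}g_\nu^2$.

\emph{Step 1: $h_w$ is small at the sampled phases.}
Let $x_j=\cos(\theta_j+\psi+\lambda_j\phi)$. For $|\nu|=d$, the monomial $x^\nu$ is a trigonometric polynomial of degree $d$ in $\psi$. Its coefficient of $e^{\ii d\psi}$ is $2^{-d}e^{\ii\nu\cdot\theta}e^{\ii(\lambda\cdot\nu)\phi}$. Averaging against $e^{-\ii(d\psi+k\phi)}$ and taking real parts gives
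\begin{equation}\label{eq:filter}
h_w(\theta)=\frac{2^d}{(2d+1)(2\ell+1)}\sum_{\psi\in\Gamma_{2d+1}}\ \sum_{\phi\in\Gamma_{2\ell+1}}\cos(d\psi+k\phi)\sum_{|\nu|=d}g_\nu x^\nu .
\end{equation}
The innermost sum is the coefficient of $\sigma^d$ in $g(\sigma x)$. By \eqref{eq:degree}, this function of $\sigma$ differs on $[0,\sigma_d]$ from its Taylor polynomial of degree $Rd$ by at most $2\sigma_d^{Rd}=2\eps_0$. Also $\sigma_d^{-d}=s^{\alpha/R}\le s^\gamma$. Lemma~\ref{lem:lagrange} and \eqref{eq:filter} therefore yield
\[
|h_w(\theta)|\le2^{(4R+1)d}s^\gamma\bigl(\max|g|+2\eps_0\bigr),
\]
where the maximum runs over the group with phase $\theta$. Now take the quadratic mean over the $n_{d,\ell}$ groups. By \eqref{eq:admissible} and \eqref{eq:relations},
\begin{equation}\label{eq:empirical}
\Bigl(\frac1{n_{d,\ell}}\sum_ih_w(\theta^i)^2\Bigr)^{1/2}
\le2^{(4R+1)d}s^\gamma\bigl(2^{d/2}(\ell+1)^{3/2}+2\bigr)\eps_0\le Cs^{3\gamma}\eps_0 .
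\end{equation}

\emph{Step 2: from the samples to the coefficients.}
An index in $\mathcal I$ of level less than $k$ has level at most $k_d-\ell-1$. Let $\Xc_0$ be the span of the corresponding $t_\nu$, and let $q$ be its dimension. By \eqref{eq:count}, $q\le\mb\,2^{-5d-\ell-13}$. As $(\ell+1)^3\le2^{\ell+3}$, this gives $2^{10}9^dq\le n_{d,\ell}$. By orthogonality, \eqref{eq:size} and \eqref{eq:tail},
\[
\E\dist(v,\Xc_0)^2\le\sum_{|\nu|=d,\ \lambda\cdot\nu\ge k}\|t_\nu\|^2\le C_1(4\delta)^{2d}2^{-2\alpha k}.
\]
Proposition~\ref{prop:sketch} and \eqref{eq:empirical} now show that all admissible $w$ satisfy
\begin{equation}\label{eq:class}
\Bigl(\sum_{\nu\in\mathcal I}g_\nu^2\Bigr)^{1/2}\le Cs^{3\gamma}\eps_0+C(12\delta)^d2^{-\alpha k}n_{d,\ell}^{-1/2}.
\end{equation}
The failure probability is at most $\exp(-cs^{\vartheta-\gamma}/\log^3s)$, because $162^D\le s^\gamma$. There are $O(\log^2s)$ pairs $(d,\ell)$, so \eqref{eq:class} holds for all of them with the claimed probability.

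\emph{Step 3: summation.}
Define
\[
S_{d,0}=\{\nu:|\nu|=d,\ \lambda^d\cdot\nu\le k_d\},\qquad
S_{d,\ell}=\{\nu:|\nu|=d,\ \lambda^d\cdot\nu=k_d+\ell\}\quad(\ell\ge1).
\]
In both cases $S_{d,\ell}\subset\mathcal I$ and $\#S_{d,\ell}\le C_116^d2^k$. Apply the Cauchy--Schwarz inequality on $S_{d,\ell}\cap\Lambda_0$. We bound the size of this set by \eqref{eq:low} for the first term of \eqref{eq:class}, and by $\#S_{d,\ell}$ for the second:
\begin{align*}
\sum_{\nu\in S_{d,\ell}\cap\Lambda_0}|g_\nu|
&\le Cs^{1/2-\gamma}\eps_0+C(48\delta)^d2^{-rk}n_{d,\ell}^{-1/2}\\
&\le Cs^{-r-\gamma}+C\bigl(48\cdot2^{9r+1/2}\delta\bigr)^d(\ell+1)^{3/2}2^{-r\ell}\,\mb^{-\alpha}.
\end{align*}
Here $48\cdot2^{9r+1/2}\delta\le1/2$ and $\mb^{-\alpha}=s^{-r}$. Summing over the $O(\log^2s)$ pairs gives at most $Cs^{-r}$.

Three kinds of indices remain. Those of degree $1\le d\le D$ that lie in none of these sets have $\lambda^d\cdot\nu\ge\log_2s$. By \eqref{eq:size} and \eqref{eq:tail}, they contribute at most $\sum_dC_1(16\delta)^ds^{-r}\le Cs^{-r}$. Those of degree greater than $D$ contribute at most $2\delta^{D+1}\le2s^{-r}$. Finally, the origin is a sampling point, so $|g_0|=|g(0)|\le\sqrt{\mb}\,\eps_0\le s^{-r}$.
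\end{proof}

\subsection{High levels}\label{sec:high}

\begin{proposition}\label{prop:high}
With probability at least $1-\exp(-s^{2\vartheta/3})$, every admissible $w$ satisfies $\sum_{\nu\notin\Lambda_0}|g_\nu|\le Cs^{-r}$.
\end{proposition}

\begin{proof}
\emph{Step 1: truncation.}
Write $\lambda=\lambda^D$. The set $\Lambda=\{\nu:|\nu|\le D,\ \lambda\cdot\nu\le k^*\}$ is finite and downward closed. By \eqref{eq:degree}, \eqref{eq:size} and \eqref{eq:tail},
\begin{equation}\label{eq:trunc}
\sum_{\nu\notin\Lambda}\|t_\nu\|\le2\delta^{D+1}+C_116^D2^{-rk^*}\le C\eps_0 .
\end{equation}
Let $u_\Lambda=\sum_{\nu\in\Lambda}t_\nu y^\nu$ and $g_\Lambda=\langle u_\Lambda,w\rangle$. For an integer sequence $\mu$ put $\bar\mu=(|\mu_j|)_j$. The Fourier coefficient of $\prod_j(\cos\theta_j)^{\nu'_j}$ at $\mu$ lies in $[0,1]$, depends only on $\bar\mu$, and vanishes unless $\bar\mu\le\nu'$. Hence
\begin{equation}\label{eq:cheb}
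u_\Lambda(\cos\theta)=\sum_{\mu:\,\bar\mu\in\Lambda}c_{\bar\mu}e^{\ii\mu\cdot\theta}
=\sum_{\nu\in\Lambda}c_\nu\prod_{j:\,\nu_j>0}2\cos(\nu_j\theta_j),
\end{equation}
with coefficients $c_\nu\in\Xc$. By \eqref{eq:size} and \eqref{eq:tail} they satisfy
\begin{equation}\label{eq:cnu}
\|c_\nu\|\le\sum_{\nu'\in\Lambda,\ \nu'\ge\nu}\|t_{\nu'}\|\le C_116^D2^{-\lambda\cdot\nu/p}.
\end{equation}

\emph{Step 2: filtering out the low levels.}
Let $v(\theta)$ be the part of the first sum in \eqref{eq:cheb} with $|\lambda\cdot\mu|\ge k_*$. By the symmetry $\mu\mapsto-\mu$, it is a cosine series of degree at most $D$. We have $|\lambda\cdot\mu|\le\lambda\cdot\bar\mu$, and at most $2^D$ sequences $\mu$ share the same $\bar\mu$. So \eqref{eq:cnu} and \eqref{eq:tail} give
\[
\E\|v\|^2\le C2^{13D}2^{-2\alpha k_*}=C2^{13D}s^{18\alpha\gamma}\eps_0^2=:E^2 .
\]
For each $\phi\in\Gamma_L$, the $n_*$ shifted phases $\theta^i+\lambda\phi$ of the Type II groups are independent phases. Apply Proposition~\ref{prop:sketch} with $q=0$ to each of these $L$ families. The total failure probability is at most $L\exp(-cs^{\vartheta-\gamma}/L)\le\exp(-s^{2\vartheta/3})$. By \eqref{eq:relations} and the choice of $\gamma$, the additive term in \eqref{eq:sketch} is at most
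\[
CL\,2^{17D}s^{18\alpha\gamma-\vartheta}\eps_0^2\le CLs^{-\gamma}\eps_0^2\le C\eps_0^2 .
\]

The function $\phi\mapsto g_\Lambda(\cos(\theta^i+\lambda\phi))$ is a trigonometric polynomial of degree at most $k^*$. Deleting its frequencies of modulus less than $k_*$ produces $\phi\mapsto h_w(\theta^i+\lambda\phi)$. By the discrete Parseval identity, this does not increase the sum of squares over $\Gamma_L$. Average \eqref{eq:sketch} over $\phi$, and use \eqref{eq:admissible}, \eqref{eq:trunc} and $n_*L\ge\mb$. With $\hat g_\nu=\langle c_\nu,w\rangle$ we obtain
\begin{equation}\label{eq:highl2}
\sum_{\nu\in\Lambda\setminus\Lambda_0}\hat g_\nu^2\le\E h_w^2
\le\frac4{n_*L}\sum_{i}\sum_{\phi\in\Gamma_L}g_\Lambda(\cos(\theta^i+\lambda\phi))^2+C\eps_0^2\le C\eps_0^2 .
\end{equation}

\emph{Step 3: back to Taylor coefficients.}
For $k\ge1$, the moduli of the coefficients of the polynomial $2\cos(k\arccos y)$ sum to at most $3^k$. Indeed, the sums are $2$ and $6$ for $k=1,2$, and the three-term recurrence gives the rest. Since $\Lambda_0$ is downward closed, the terms of \eqref{eq:cheb} with $\nu\in\Lambda_0$ contain no monomial with exponent outside $\Lambda_0$. H\"older's inequality with the conjugate exponents $2/\vartheta$ and $2-p$ thus gives
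\[
\sum_{\nu\in\Lambda\setminus\Lambda_0}|g_\nu|\le\sum_{\nu\in\Lambda\setminus\Lambda_0}3^{|\nu|}|\hat g_\nu|
\le\Bigl(\sum_{\nu\in\Lambda\setminus\Lambda_0}\hat g_\nu^2\Bigr)^{\vartheta/2}
\Bigl(\sum_{\nu\in\Lambda}9^{|\nu|}|\hat g_\nu|^p\Bigr)^{1/(2-p)} .
\]
The first factor is at most $C\eps_0^\vartheta=Cs^{-r}$, by \eqref{eq:highl2}. For the second, use the first inequality in \eqref{eq:cnu} and note that at most $2^{|\nu'|}$ indices lie below $\nu'$. Lemma~\ref{lem:levels}, applied in each degree separately, gives
\[
\sum_{\nu\in\Lambda}9^{|\nu|}|\hat g_\nu|^p\le\sum_{\nu'\in\Fc}18^{|\nu'|}\|t_{\nu'}\|^p\le1+C_1\sum_{d\ge1}(288\,\delta^p)^d\le C,
\]
because $\delta^p\le2^{-10}$. The indices outside $\Lambda$ are covered by \eqref{eq:trunc}.
\end{proof}

\subsection{Approximation of parametric functions}

\begin{theorem}\label{thm:function}
Let $\beta$ be a positive sequence with $\|\beta\|_p\le K$, and let $s\ge1$. There are $m\le Cs^\vartheta$ random points in $\Uc$, whose joint law depends only on $p,K,\beta$ and $s$, with the following property. For each $u\in\Sc(\beta,M)$, with probability at least $1-\exp(-s^{\vartheta/2})$, the points are $(CMs^{-r},C\sqrt s)$-norming for $u$. On this event, the span $V$ of any data obeying \eqref{eq:noise} satisfies
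\[
\dist(u,V)\le C\bigl(Ms^{1-1/p}+\sqrt s\,\eps\bigr).
\]
\end{theorem}

\begin{proof}
For $s<s_0$ any single point will do, since $\|u(y)\|\le M$ and $C$ may be enlarged. So let $s\ge s_0$.

Consider first the local case. On the events of Propositions~\ref{prop:low} and~\ref{prop:high}, all admissible $w$ satisfy $\sup_\Uc|g|\le\sum_\nu|g_\nu|\le Cs^{-r}$. An arbitrary $w\ne0$ becomes admissible after division by
\[
\max\Bigl\{\|w\|,\ \eps_0^{-1}\Bigl(\frac1{\mb}\sum_ig(y^{(i)})^2\Bigr)^{1/2}\Bigr\}.
\]
Since $s^{-r}/\eps_0=\sqrt s$, we obtain
\begin{equation}\label{eq:localnorming}
\sup_\Uc|g|\le Cs^{-r}\|w\|+C\sqrt s\Bigl(\frac1{\mb}\sum_ig(y^{(i)})^2\Bigr)^{1/2}\qquad\text{for all }w\in\Xc .
\end{equation}

In the general case, let $J=\lceil(2K/\delta')^{1/r}\rceil$ and $Q=\lceil2K/\delta'\rceil$. By Stechkin's inequality, removing the $J$ largest entries of $\beta$ leaves a sum of at most $KJ^{-r}\le\delta'/2$. In each of these $J$ coordinates, divide $[-1,1]$ into $Q$ equal intervals. This covers $\Uc$ by $Q^J$ boxes $y^0+\omega\,\Uc\subset\Uc$, where $\omega_j=1/Q$ in the divided coordinates and $\omega_j=1$ in the others.

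We have $\|\omega\beta\|_1\le\delta'$ and $\|\omega\beta\|_p\le K$. Each map $y\mapsto u(y^0+\omega y)/M$ is therefore in the local case, with the sequence $\omega\beta$. Draw the points of Section~\ref{sec:design} for each box and map them into it. As $Q^J\le C$, \eqref{eq:budget} shows that the total number of points is $m\le C\mb$. Inequality \eqref{eq:localnorming} holds on all boxes except with probability $2Q^J\exp(-s^{2\vartheta/3})$, which is at most $\exp(-s^{\vartheta/2})$ if $s_0$ is large enough. Taking the maximum over the boxes and using $1/\mb\le C/m$ gives the norming property. The last claim follows from Proposition~\ref{prop:span}.
\end{proof}

\section{Application: Uniform approximation of parametric PDEs}\label{sec:pde}

\subsection{Affine operator equations}
Let $\Yc$ be a second Hilbert space, let $A_j:\Xc\to\Yc'$ be bounded linear operators with $A_0$ boundedly invertible, and let $f\in\Yc'$. We assume that numbers $b_j$ are given with
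\begin{equation}\label{eq:assumption}
\|A_0^{-1}A_j\|\le b_j,\qquad\sum_{j\ge1}b_j\le\kappa<1,\qquad\|b\|_p\le K .
\end{equation}
The weighted ellipticity and summability conditions of \cite[Theorem 5.1]{Bou} imply \eqref{eq:assumption} with $b_j=\|A_0^{-1}A_j\|$, because the weights there are at least one. Put $B(y)=-\sum_jy_jA_0^{-1}A_j$. Then $\|B(y)\|\le\kappa$ on $\Uc$, and $A(y)u(y)=f$ has the unique solution $u(y)=(I-B(y))^{-1}u(0)$, where $u(0)=A_0^{-1}f$.

\subsubsection{The reduced problem}
Let $V\subset\Xc$ be finite-dimensional, with orthogonal projection $P$. Define $\wu(y)\in V$ as the unique solution of
\begin{equation}\label{eq:reduced}
\wu(y)=Pu(0)+PB(y)\wu(y).
\end{equation}
Equivalently, $\langle A(y)\wu(y)-f,\chi_v\rangle=0$ for all $v\in V$, where $\chi_v\in\Yc$ is defined by $\langle A_0x,\chi_v\rangle=\langle x,v\rangle_\Xc$ for all $x\in\Xc$. The test functions cost $\dim V$ adjoint solves with the fixed operator $A_0$. After that, $\wu(y)$ is found for any $y$ by assembling and solving a linear system of size $\dim V$.

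If $\Xc=\Yc$ and $A_0$ defines the inner product, as for the diffusion equation in the mean-field energy norm, then $\chi_v=v$. In this case \eqref{eq:reduced} is the usual Galerkin method, and no adjoint solves are needed.

\subsubsection{Main result}

\begin{theorem}\label{thm:main}
Let $0<p<1$. There is a constant $C=C(p,\kappa,K)$ such that, for every sequence $b$ as in \eqref{eq:assumption} and every $s\ge1$, there are
\[
m\le Cs^{\frac{2-2p}{2-p}}
\]
random points $y^{(1)},\dots,y^{(m)}\in\Uc$, whose joint law depends only on $p,\kappa,K,b$ and $s$, with the following property.

For each family $A$ satisfying \eqref{eq:assumption} and each $f\in\Yc'$, with probability at least $1-\exp(-s^{(1-p)/(2-p)})$, the bound
\begin{equation}\label{eq:main}
\sup_{y\in\Uc}\|u(y)-\wu(y)\|\le C\bigl(s^{1-1/p}\|u(0)\|+\sqrt s\,\eps\bigr)
\end{equation}
holds for all $\eps\ge0$ and all data $u^1,\dots,u^m$ obeying \eqref{eq:noise}. Here $\wu$ solves \eqref{eq:reduced} on $V=\operatorname{span}\{u^1,\dots,u^m\}$.
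\end{theorem}

To express this in terms of a given budget $m\ge C$, let $\|u(0)\|=1$ and $\eps\le1$, and take $s=\min\{(m/C)^{1/\vartheta},\eps^{-1/\alpha}\}$. Then at most $m$ snapshots give
\begin{equation}\label{eq:rate}
\sup_{y\in\Uc}\|u(y)-\wu(y)\|\le C'\Bigl(m^{\frac12-\frac1p}+\eps^{\frac{2-2p}{2-p}}\Bigr).
\end{equation}
The rate that \eqref{eq:old} provides in mean square thus holds at every parameter.

\subsection{Proof of Theorem~\ref{thm:main}}
Put $\beta_j=b_j/(1-\kappa)+2^{-j/p}$ and $M=\|u(0)\|/(1-\kappa)$; we may assume $f\neq0$. Then $\|\beta\|_p$ is bounded in terms of $p,\kappa,K$. For $y\in\Uc$ we have $\|A(y)^{-1}A_j\|\le\beta_j$ and $\|u(y)\|\le M$. If $y+z\in\Uc$ and $\sum_j\beta_j|z_j|<1$, then
\[
u(y+z)=\sum_{d\ge0}\Bigl(-\sum_jz_jA(y)^{-1}A_j\Bigr)^du(y).
\]
The coefficient of $z^\nu$ is a sum of $|\nu|!/\nu!$ vectors of norm at most $M\beta^\nu$. Hence $u\in\Sc(\beta,M)$. With the points of Theorem~\ref{thm:function}, $\dist(u,V)$ is bounded by the right-hand side of \eqref{eq:main}, with the stated probability.

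From $u(y)=u(0)+B(y)u(y)$ and \eqref{eq:reduced} we get $u-\wu=(I-P)u+PB(u-\wu)$. Therefore
\begin{equation}\label{eq:cea}
\|u(y)-\wu(y)\|\le\frac{\dist(u(y),V)}{1-\kappa}\qquad\text{for all }y\in\Uc,
\end{equation}
and \eqref{eq:main} follows.\qed

\begin{remark}[Polynomial output]
The Taylor coefficients of $\wu(y)=\sum_d(PB(y))^dPu(0)$ can be computed from the reduced matrices alone. Their norms are at most $\|u(0)\|\,b^\nu|\nu|!/\nu!$. This majorant lies in $\ell^p(\Fc)$ whenever $b\in\ell^p$ and $\|b\|_1<1$ \cite[Theorem 7.2]{CDS10}. By Stechkin's inequality, \eqref{eq:main} therefore also holds for a polynomial with at most $s$ terms, with a constant depending on $b$.
\end{remark}

\begin{remark}[Spatial discretization]
Suppose that all snapshots are values of one discrete solution map $u^h$, obtained from fixed Petrov--Galerkin spaces with a discrete inf-sup constant $\mu_h>0$ that is uniform in $y$. The argument above shows that $u^h\in\Sc(\beta,\|f\|/\mu_h)$ if $\beta_j\ge\|A_j\|/\mu_h$. With points built for such a $\beta$, Theorem~\ref{thm:function} applies to $u^h$ with $\eps=0$. The error $\sup_y\|u(y)-u^h(y)\|$ then enters \eqref{eq:cea} without the factor $\sqrt s$.
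\end{remark}

\begin{remark}[Keeping the earlier bounds]
Every minimizer of the block $\ell^1$ problem of \cite{Bou} has its coefficients in the span of its data. Otherwise, projecting them onto that span would preserve the constraint and decrease the objective. If those data are added to $V$, then by \eqref{eq:cea} the map $\wu$ satisfies both bounds in \eqref{eq:old} as well as \eqref{eq:main}, each with its own value of $s$.
\end{remark}

\subsection{Optimality}
By a \emph{design} we mean a random choice of $m$ points in $\Uc$ whose law may depend on $b$, but not on the family $A$.

\begin{theorem}\label{thm:lower}
Let $m\ge1$ and $0<\eps\le1$. For each statement below there is a sequence $b$ with $\|b\|_1\le\|b\|_p\le1/2$ for which it holds. All families satisfy \eqref{eq:assumption} and $\|u(0)\|=1$, and $c>0$ depends only on $p$.
\begin{enumerate}
\item For some family, every space $V$ of dimension at most $m$ has $\dist(u,V)\ge cm^{1/2-1/p}$.
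\item For every design there is a family such that, with probability at least $1/2$, some data obeying \eqref{eq:noise} span a space $V$ with $\dist(u,V)\ge c\eps^{\vartheta}$.
\item For every design and every measurable decoder that uses only $b$, the points and the exact snapshots, there is a family for which the uniform error is at least $cm^{1-1/p}$ with probability at least $1/2$.
\item For some family, the span $V$ of exact snapshots at $m$ independent Chebyshev points has $\dist(u,V)\ge cm^{\frac1{2-p}-\frac1p}$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

By (1) and (2), both terms in \eqref{eq:rate} are sharp for approximations from the span of the data. Statement (1) also covers adaptively chosen snapshots. By (3) and (4), changing only the points or only the decoder of \cite{Bou} does not give \eqref{eq:rate}. For independent samples of holomorphic maps, a version of (3) with a logarithmic loss is in \cite{ADM3}.

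\begin{proof}
Let $\Xc=\Yc=\Yc'=\ell^2$ with basis $e_0,e_1,\dots$, and take $A_0=I$ and $f=e_0$. Given vectors $v_j\perp e_0$, set $A_jx=-\langle x,e_0\rangle v_j$. Then
\[
\|A_j\|=\|v_j\|,\qquad u(y)=e_0+\sum_jy_jv_j .
\]
Put $c_0=2^{-1-1/p}$. In (1)--(3) we take $b_j=c_0N^{-1/p}$ for $j\le N$. All $b_j$ and $v_j$ that are not specified are zero.

(1) Let $N=2m$ and $v_j=b_je_j$. The mean of $\dist(u(y),V)^2$ over all sign vectors $y$ is at least $c_0^2N^{-2/p}\sum_{j=1}^N\|(I-P)e_j\|^2\ge c_0^2N^{-2/p}m$.

(2) Let $N=\lceil\eps^{-1/\alpha}\rceil$ and $v_j=a_jb_je_1$, with independent random signs $a_j$. At each $y\in\Uc$ we have $\E\|u(y)-e_0\|^2\le c_0^2N^{-2\alpha}\le\eps^2/2$. By Markov's inequality and Fubini's theorem, there is a fixed $a$ for which the data $u^i=e_0$ obey \eqref{eq:noise} with probability at least $1/2$. The distance from $u(a)$ to their span is $c_0N^{-r}\ge c\eps^\vartheta$.

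(3) Let $N=2m$ and $v_j=a_jb_je_1$, with $a$ uniform in $[-1,1]^N$. Fix the points. The snapshots are determined by $\Xi a$ for some $m\times2m$ matrix $\Xi$, which we may take of rank $m$ by enlarging its row space. Let $t=1/(8e)$, and let $\mathcal G$ be the set of $a$ for which the uniform error is at most $c_0N^{-1/p}tm/2$. If $a,a'\in\mathcal G$ and $\Xi a=\Xi a'$, the triangle inequality gives $\|a-a'\|_1\le tm$.

Choose a set $J$ of $m$ columns that maximizes $\Delta=|\det\Xi_J|$. The map $a\mapsto(\Xi a,a_{J^c})$ has Jacobian $\Delta$. The zonotope $\Xi[-1,1]^{2m}$ has volume $2^m\sum_{\#J'=m}|\det\Xi_{J'}|\le8^m\Delta$. An $\ell^1$ ball of radius $tm$ in $\mathbb R^m$ has volume at most $(2et)^m$. Thus $\mathcal G$ has probability at most $4^{-m}8^m(2et)^m=2^{-m}$. Fubini's theorem gives the claim.

(4) Let $n=C_2m$, with $C_2$ a large absolute integer, and let $N=\lceil n^{2/(2-p)}\rceil$. Take $v_j=c_0n^{-1/p}e_j$ for $j\le n$ and $v_j=c_0N^{-1/p}e_{n+1}$ for $n<j\le n+N$, with $b_j=\|v_j\|$. Put
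\[
\Xi=(y_j^{(i)})_{i\le m,\,j\le n},\qquad z_i=\sum_{j=n+1}^{n+N}y_j^{(i)} .
\]
The entries of $\sqrt2\,\Xi$ are independent, centred and bounded, with variance one. By \cite[Theorem 4.6.1]{Ver}, the $m$th singular value of this matrix is at least $\sqrt n-C(\sqrt m+2)$ with probability at least $1-2e^{-4}$, where $C$ is absolute. Also $\E\|z\|_2^2=mN/2$. So with probability at least $1/2$, the $m$th singular value of $\Xi$ is at least $\sqrt n/2$ and $\|z\|_2^2\le2mN$.

On this event, $\Xi x=-(n/N)^{1/p}z$ has a solution with $\|x\|_2\le3n^{1/p}N^{-\alpha}\le3$. The vector $w=e_{n+1}+\sum_{j=1}^nx_je_j$ is orthogonal to all snapshots, and $\|w\|\le4$. Let $y$ have its first $n$ entries equal to $0$ and the others equal to $1$. Then $\langle u(y),w\rangle=c_0N^{-r}\ge cm^{-2r/(2-p)}$, and $2r/(2-p)=1/p-1/(2-p)$.
\end{proof}

\section{Final remarks}

The guarantee in Theorem~\ref{thm:main} holds for each family with high probability, and it cannot hold for all families at once. To see this, fix the points in the example of Theorem~\ref{thm:lower}(3), and let $a$ be an extreme point of $\ker\Xi\cap[-1,1]^{2m}$. At least $m$ entries of $a$ equal $\pm1$. All snapshots equal $e_0$, so $\dist(u,V)\ge cm^{1-1/p}$.

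The constants are uniform over the sequences allowed in \eqref{eq:assumption}, but they are very large, mainly because of the localization. We make no claim about performance for moderate $m$. The points also depend on $b$ and $p$. We do not know whether an ordering of the variables alone is enough to obtain \eqref{eq:rate} without any loss.

\appendix
\section{Auxiliary estimates}\label{app}

\subsection{Proof of Lemma~\ref{lem:levels}}
Write $\lambda=\lambda^d$. By definition, $2^{\lambda_j/p}\beta_j\le2^{1/p}\beta_j+\delta'/d$. If $|\nu|\le d$, the support of $\nu$ has at most $d$ elements. The multinomial theorem then gives
\[
2^{\lambda\cdot\nu/p}\,\frac{|\nu|!}{\nu!}\beta^\nu\le\Bigl(\sum_{j:\,\nu_j>0}2^{\lambda_j/p}\beta_j\Bigr)^{|\nu|}\le\bigl((2^{1/p}+1)\delta'\bigr)^{|\nu|}=\delta^{|\nu|},
\]
which proves \eqref{eq:size}.

We also have $2^{-\lambda_j}\le\min\{1/2,\,2(d\beta_j/\delta')^p\}$, and $(1-t)^{-1}\le4^t$ for $0\le t\le1/2$. Hence
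\[
\sum_{\nu\in\Fc}2^{-\lambda\cdot\nu}=\prod_j(1-2^{-\lambda_j})^{-1}\le16^{(dK/\delta')^p}\le C_116^d,
\]
where $C_1=\sup_{t\ge0}16^{(tK/\delta')^p-t}$ is finite because $p<1$. Now \eqref{eq:count} follows from $1\le2^{k-\lambda\cdot\nu}$ for $\lambda\cdot\nu\le k$. Likewise, \eqref{eq:tail} follows from $2^{-x\lambda\cdot\nu}\le2^{-(x-1)k}2^{-\lambda\cdot\nu}$ for $\lambda\cdot\nu\ge k$.\qed

\subsection{Proof of Lemma~\ref{lem:lagrange}}
By scaling we may take $\sigma_*=1$. The Lagrange polynomial of the node $l/Q$ is
\[
\pm\frac{Q^Q}{l!\,(Q-l)!}\prod_{l'\ne l}\Bigl(\sigma-\frac{l'}Q\Bigr).
\]
Each coefficient of the product has modulus at most $2^Q$. Summing over $l$ bounds the interpolation weights for the coefficient of $\sigma^d$ by $4^QQ^Q/Q!\le(4e)^Q\le16^Q$.\qed

\end{document}
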